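# Adversarial Training Does Not Remove the Influence of the Optimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khoury (2019) showed that $L_2$-adversarial training of a least-squares classifier is a convex problem with a unique solution at all but one radius, and concluded that adaptive and non-adaptive methods learn the same classifier. We determine how far this conclusion extends to full-batch Adam and RMSprop with vanishing step sizes. First, any dataset can be enlarged by five samples and three features so that adversarial training diverges, from every initialization, as close as we like to a direction chosen in advance. The optimal total loss rises by at most five, and natural training with the same optimizer still minimizes its loss. Second, on a fixed dataset the limiting distance to the solution is $O(1-\beta_2)$, where $\beta_2$ is the second-moment decay rate. This order is exact, already for one sample in the plane. Convergence also fails with high probability on Gaussian data of large dimension.

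**keywords:** adversarial training, Adam, nonsmooth optimization, data poisoning

## 1 Introduction

An underdetermined least-squares problem has many solutions, and the optimizer chooses among them. Wilson et al. (2017) built a problem on which the choice made by adaptive methods generalizes badly, and Khoury (2019) showed that this choice is also fragile under adversarial perturbations. Khoury then offered a remedy. The $L_2$-adversarial training objective has a unique minimizer at all but one radius, so every algorithm that minimizes nonsmooth convex functions reaches the same classifier (his Theorem 5 and Corollary 6). He expected this to cover all commonly used optimizers.

We show that it covers neither Adam (Kingma and Ba, 2015) nor RMSprop. Adversarial training creates a kink wherever a residual vanishes. The iterates cross these kinks indefinitely, and their gradients keep jumping by a fixed amount however small the steps become. Adam's normalization converts these jumps into a persistent drift. Our contributions are as follows.

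- We show that the drift can be aimed. For every dataset, radius and target classifier, five extra samples send Adam to infinity in nearly the direction of the target. The same samples work for all initializations and all admissible step sizes. After this change to the problem of Wilson et al., natural training fits every original label and adversarial training gets every original label wrong.
- We prove that on a fixed dataset the limiting error is $O(1-\beta_2)$ as $\beta_2\to1$. We assume neither bounded iterates nor general position of the kinks.
- We prove a matching lower bound for every run on an explicit class of datasets. The same argument rules out convergence on typical Gaussian data of large dimension.

## 2 Related Work

Ribeiro et al. (2023) study the minimizers of adversarially trained regression and determine when they are minimum-norm interpolators. Ma et al. (2023) compare the robustness of sign descent and gradient descent under natural training. Tsilivis et al. (2024) show that the implicit bias of the optimizer matters in robust classification. In the last two works the optimizer selects one of many near-optimal models. In our setting there is only one optimum.

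Reddi et al. (2018) showed that Adam can fail on convex problems because it underweights rare large gradients, and we borrow this mechanism. Their examples, like those of Zhang et al. (2022) and Heilman and Mohanty (2026), change the loss from step to step. With a fixed loss, Toint (2023) makes constant-step Adam diverge on a smooth nonconvex function, and Karimireddy et al. (2019) make sign descent stall on a nonsmooth convex function. Our objective is fixed, convex and of a prescribed form. The rare gradients must therefore be generated by the iterates themselves, for every starting point and schedule.

The closest quantitative results are due to Dereich et al. (2025). For smooth strongly convex stochastic problems, they bound Adam's limiting error by $O(1-\beta_2)$, assuming bounded iterates, and give numerical evidence that this order is sharp. They also prove that Adam misses the minimizer under i.i.d. asymmetric two-point noise. We obtain the upper bound without smoothness or boundedness and prove that it is attained. Our Lemma 10 is a quantitative relative of their two-point theorem that applies to arbitrary sign sequences. The upper bound rests on a sensitivity theorem of Sharifnassab et al. (2018), which was developed for queueing networks.

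## 3 Adversarial Training May Send Adam Anywhere

### 3.1 The Objective and the Algorithm

Let $X\in\mathbb R^{n\times d}$ have rows $x_i$, let $y\in\{\pm1\}^n$, and put $r_i=\langle x_i,w\rangle-y_i$. Norms are Euclidean. Maximizing the squared loss over perturbations of radius $\epsilon$ gives

$$\mathcal L(w)=\frac12\sum_{i=1}^n\big(|r_i|+\epsilon\|w\|\big)^2 .$$

The gradient of the squared loss at a worst-case perturbation is

$$g=\sum_i\big(r_i+\epsilon\|w\|s_i\big)x_i+\epsilon Su,\qquad S=\sum_i\big(|r_i|+\epsilon\|w\|\big).\tag{1}$$

Here $s_i\in\{\pm1\}$ is the sign of $r_i$, with ties broken arbitrarily, and $u=w/\|w\|$. At the origin, $u$ is any vector of norm at most one. The vector $g$ is a subgradient of $\mathcal L$. Natural training is the case $\epsilon=0$.

Fix $0\le\beta_1<\beta_2<1$ and $\delta>0$. Starting from $m_0=v_0=0$, Adam computes, coordinatewise,

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$

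$$H_t=\sqrt{v_t}+\delta,\qquad w_{t+1}=w_t-\eta_tm_t/H_t .$$

This includes the default parameters, and $\beta_1=0$ is RMSprop. A schedule is *admissible* if it is nonincreasing, $\eta_t\to0$, $\eta_{t+1}/\eta_t\to1$ and $\sum_t\eta_t=\infty$. Examples are $\eta_t=\eta_1t^{-a}$ for $0<a\le1$.

A *run* is the sequence of iterates produced by any initial point, admissible schedule and tie-breaking rule. We allow each coordinate of the $t$-th step to be multiplied by $1+o(1)$, which covers Adam's bias correction.

### 3.2 Five Extra Samples

Pad the original samples with three zeros, and write the weights as $W=(w,p,q,b)$. Given a unit vector $\theta\in\mathbb R^d$, append the following samples, all labeled $+1$:

$$x^{(1)}=K(\nu\mathbf 1,1,0,0),\qquad x^{(2)}=K(-\nu\alpha\theta,0,1,0),$$

$$x^{(3)}=\kappa_-x^{(2)},\qquad x^{(4)}=\kappa_+x^{(2)},\qquad x^{(5)}=(0,0,0,1/\rho).$$

Here $\rho,\lambda,\alpha,\nu\in(0,\frac14]$ are small, $K$ is large, and

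$$\kappa_\pm=\tfrac12\Big(1+\sqrt{1-(1-\lambda)^2}\pm(1-\lambda)\Big).$$

These numbers satisfy

$$0<\kappa_-<1<\kappa_+,\qquad \kappa_+-\kappa_-=1-\lambda,\qquad \kappa_-^2+\kappa_+^2=\kappa_-+\kappa_+\le2.\tag{2}$$

Let $\mathcal L^+$ be the adversarial objective of the enlarged dataset. The enlarged linear system is inconsistent, so $\mathcal L^+$ falls under the strictly convex case of Khoury's theorem.

The three collinear samples create a lopsided kink, with slopes proportional to $2-\lambda$ and $-\lambda$. The coordinate $q$ oscillates across it. An unbiased method would spend a fraction $\lambda/2$ of its time on the steep side. Adam spends a fraction at least of order $1/\log(1/\lambda)$ there, which leaves a nonzero average gradient along $-\theta$.

The sample $x^{(1)}$ creates a symmetric kink. Its oscillation holds the second-moment estimates of the original coordinates nearly constant, so these coordinates respond linearly to the average gradient. The last sample keeps $W$ away from the origin, where the kinks would flatten.

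### 3.3 Where the Iterates Go

The main result of this section is Theorem 1. All proofs are in Appendix A.

**Theorem 1.** *Fix $\beta_1,\beta_2,\delta$, a dataset $(X,y)$, a radius $\epsilon>0$, a unit vector $\theta$ and a tolerance $\gamma>0$. The five samples can be chosen so that the following hold on the enlarged dataset.*

1. *Every run of adversarial training satisfies $\|W_t\|\to\infty$ and*
$$\limsup_{t\to\infty}\Big\|\frac{W_t}{\|W_t\|}-(\theta,0,0,0)\Big\|\le\gamma .$$
2. *$\min\mathcal L^+\le\min\mathcal L+5$.*
3. *Every run of natural training satisfies $Xw_t\to XX^\dagger y$.*

Since $\mathcal L(w)\le\mathcal L^+(W)$, an algorithm that minimizes $\mathcal L^+$ loses at most $5/n$ in average adversarial loss on the original data. Natural training loses nothing in its fit to those data. The damage requires both Adam and adversarial training.

In the learning problem studied by Wilson et al. and by Khoury, the first feature equals the label and every sample has squared norm at most $8$.

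**Corollary 2.** *For every $n$ and $\epsilon>0$, that problem can be enlarged by five samples and three features so that:*

- *the minimizer of $\mathcal L^+$ is correct and robust at radius $\epsilon$ on all but $\epsilon^2n+10$ of the original training samples;*
- *every run of natural training eventually classifies all original training samples correctly;*
- *every run of adversarial training eventually misclassifies all original training and test samples.*

## 4 On a Fixed Dataset Adam (Almost) Converges

The samples in Theorem 1 depend on $\beta_2$. Following Zhang et al. (2022), we now reverse the order and choose $\beta_2$ after the data.

### 4.1 An Upper Bound

We assume

$$0<\epsilon<\|X^\top y\|/n,\qquad \epsilon\ne1/\|X^\dagger y\|.\tag{3}$$

The first condition says that the zero classifier is not optimal. The second excludes Khoury's exceptional radius. Let $w^*$ be the unique minimizer of $\mathcal L$.

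**Theorem 3.** *Fix $\beta_1$, $\delta$, and $(X,y,\epsilon)$ satisfying (3). There are $C$ and $\bar\beta<1$ such that, for every $\beta_2\in[\bar\beta,1)$, every run satisfies*

$$\limsup_{t\to\infty}\|w_t-w^*\|\le C(1-\beta_2).$$

The proof shows that the limiting excess loss is $O((1-\beta_2)^2)$, even when the minimizer lies on several kinks. Its first step, Lemma 8, shows that on any dataset all runs are bounded once $\beta_2$ is close enough to one. The dependence on $\beta_2$ in Theorem 1 is therefore unavoidable.

### 4.2 A Matching Lower Bound

Suppose that $X$ has independent rows, and define

$$\mu=\frac{\epsilon n}{\|X^\dagger y\|}(XX^\top)^{-1}y .$$

If $\|\mu\|_\infty<1$, then $w^*=X^\dagger y$. This is the optimality condition behind Khoury's Theorem 7. Call a feature *private* to a sample if it is nonzero on that sample and zero on all others.

**Theorem 4.** *Fix $\beta_1$ and $\delta$. Suppose that $\|\mu\|_\infty<1$ and that some sample $i$ with $0<|\mu_i|\le\frac12$ has two private features of different absolute values. Then (3) holds, and there is $c>0$ such that, for every $\beta_2\in(\beta_1,1)$, every run satisfies*

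$$\limsup_{t\to\infty}\|w_t-w^*\|\ge c(1-\beta_2).$$

On these datasets the limiting error of every run is $\Theta(1-\beta_2)$. The single sample $x=(3,4)$ with $y=1$ and $\epsilon=1$ qualifies, since $\mu=1/5$. To rule out convergence, the features need only be nearly private, and random data of large dimension have such features.

**Corollary 5.** *Fix $\beta_1,\beta_2,\delta,n,y$ and $\gamma\in(0,\frac12]$. Let $X$ have independent standard Gaussian entries, and let $\epsilon=\gamma/\|X^\dagger y\|$. With probability tending to one as $d\to\infty$, no run converges to the minimizer of $\mathcal L$.*

## 5 Conclusions

Uniqueness of the adversarial training solution does not make the learned classifier independent of the optimizer. For Adam and RMSprop, that conclusion holds on a fixed dataset up to an error of order $1-\beta_2$, and this order cannot be improved. For fixed hyperparameters, five samples can make it fail completely.

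**The Size of the Effect.** Our results are asymptotic, and we report no experiments. Four of the samples in Theorem 1 have large norm. The constant in Theorem 4 degenerates as $\delta\to0$, and the proof of Corollary 5 needs a dimension at least exponential in $n$. The size of the drift on ordinary data remains open.

**Other Adaptive Methods.** Both negative results use a second-moment estimate that forgets at a fixed rate. They do not apply to Adagrad or AMSGrad.

## Appendix A Proofs

"Late" means at all sufficiently large times. The threshold, and the rate of every $o(1)$ term, may depend on all parameters and on the run. We write $\Delta a_t=a_{t+1}-a_t$. For a scalar sequence $a$ and $k\in\{1,2\}$, put

$$(E_ka)_t=(1-\beta_k)\sum_{i=1}^t\beta_k^{t-i}a_i,\qquad U_\delta(a)=\frac{E_1a}{\sqrt{E_2(a^2)}+\delta}.$$

We use three elementary facts.

*Bounded speed.* In one coordinate, let $Y_t=m_t^2/(v_t+\delta^2)$ and $Z_t=g_t^2/(v_t+\delta^2)$. Jensen's inequality gives

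$$Y_t\le(\beta_1/\beta_2)Y_{t-1}+Z_t.\tag{4}$$

Since $Z_t\le1/(1-\beta_2)$, we have $|U_\delta(a)|\le\Gamma:=((1-\beta_2)(1-\beta_1/\beta_2))^{-1/2}$. This also holds for $\delta=0$ if $a$ never vanishes.

*Averages.* Let $\tau_T=\sum_{t\le T}\eta_t$ and $\langle a\rangle=\tau_T^{-1}\sum_{t\le T}\eta_ta_t$. Shifting a bounded sequence by a fixed number of steps changes its average by $o(1)$ as $T\to\infty$. In each coordinate,

$$w_{T+1}/\tau_T=-\langle U_\delta(g)\rangle+o(1).\tag{5}$$

*Slow scales.* Call a positive sequence $\sigma$ *slow* if $\sigma_{t+1}/\sigma_t\to1$. If $a$ is bounded and $\sigma$ is slow, then $E_k(\sigma a)/\sigma=E_ka+o(1)$, because the difference satisfies $D_t=(\beta_k+o(1))D_{t-1}+o(1)$. A Lipschitz function of the iterates is slow if it is bounded below by a positive constant.

### A.1 Proof of Theorem 1

The first lemma says that a restoring gradient confines a coordinate.

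**Lemma 6.** *Let $\sigma$ be slow, let $c\in(0,1]$, and let $j$ be a coordinate. Let $\xi$ be a real sequence and $I$ a set of times, with $\xi_t\ge0$ on $I$ and $\xi_t\le0$ off $I$. Suppose that at late times*

$$\max(\delta,|g_{t,j}|)\le\sigma_t,\qquad |\Delta\xi_t-\Delta w_{t,j}|\le c\eta_t/8,\qquad g_{t,j}\ge c\sigma_t\ \text{ if }t\in I.$$

*Then $\limsup\xi_t\le0$, and $I$ contains no $R$ consecutive late times, where $R$ depends only on $c,\beta_1,\beta_2$. The same holds with $w_j$ and $g_j$ both negated.*

*Proof.* Choose $\ell\ge1$ with $2\beta_1^\ell\le c/3$. If the last $\ell$ times lie in $I$, then $m_{t,j}\ge(2c/3-o(1))\sigma_t$ and $H_{t,j}\le(2+o(1))\sigma_t$. At such late times, $\Delta\xi_t\le-c\eta_t/8$. Since $\sum\eta_t=\infty$, every stretch of consecutive times in $I$ ends.

At all late times, $|\Delta\xi_t|\le2\Gamma\eta_t$. Thus $\xi$ is at most $3\Gamma(\ell+1)\eta_t$ throughout a stretch that begins at a late time $t$. After its first $\ell$ steps, $\xi$ decreases at the rate above. As $\eta_{t+1}/\eta_t\to1$, the stretch has length $O(\Gamma\ell/c)$. ∎

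We choose the parameters in the order $\rho,\lambda,\alpha,\nu,K$. Let $P,Q,B$ be the residuals of $x^{(1)},x^{(2)},x^{(5)}$, and let $e=\epsilon\|W\|$. Write $s^{(i)}$ for the sign attached to $x^{(i)}$, and set

$$s=s^{(1)},\qquad h=s^{(2)}+\kappa_-s^{(3)}+\kappa_+s^{(4)}.$$

The residuals of $x^{(3)}$ and $x^{(4)}$ are $\kappa_\mp(Q+1)-1$. Put $k=1+\kappa_-^2+\kappa_+^2\in[2,3]$. By (1) and (2),

$$g=(P+es)x^{(1)}+(kQ+eh)x^{(2)}+(B+es^{(5)})x^{(5)}+g^0+\epsilon Su,\tag{6}$$

where $g^0=\sum_{i\le n}(r_i+es_i)(x_i,0,0,0)$ and $S$ sums over all $n+5$ samples. Also by (2), we always have $\lambda\le s^{(2)}h\le3$, and $h\in\{2-\lambda,-\lambda\}$ when $|Q|$ is small enough.

**Step 1: $P$ and $Q$ become bounded.** Take $7\nu\sqrt d\le\lambda/2$. For large $K$ we have $S\le n+5+7K\|W\|$. By (6),

$$g_p=sK(|P|+e)+\epsilon Su_p .$$

If $sp<0$, the identity $Kp=P+1-K\nu\langle\mathbf 1,w\rangle$ gives $K|p|\le1+K\nu\sqrt d\,\|W\|$. Hence in all cases $s\epsilon Su_p\ge-\epsilon(n+12)-7\nu\sqrt d\,Ke$. The same reasoning applies to $q$, and we obtain

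$$sg_p\ge\tfrac12K(|P|+e)-\epsilon(n+12),\qquad s^{(2)}g_q\ge\tfrac\lambda2K(|Q|+e)-\epsilon(n+12).$$

Put $e_0=\min(1,\epsilon\rho/3)$, and define the slow scales

$$\sigma^p=10K(|P|+e+e_0),\qquad \sigma^q=10K(|Q|+e+e_0).$$

Take $\lambda Ke_0\ge\delta+4\epsilon(n+12)$. Then these scales dominate $\delta$ and, respectively, $|g_p|$ and $|g_q|$. Moreover,

$$sg_p\ge\frac{\sigma^p}{80}\ \text{ if }|P|+e\ge e_0,\qquad s^{(2)}g_q\ge\frac{\lambda\sigma^q}{80}\ \text{ if }|Q|+e\ge e_0.\tag{7}$$

At late times, the increments of $P/K$ and $Q/K$ differ from those of $p$ and $q$ by at most $2\nu d\Gamma\eta_t$. Take $2\nu d\Gamma\le\lambda/640$. Apply Lemma 6 to $\xi=(\pm P-1)/K$ and $\xi=(\pm Q-1)/K$, with $I=\{\xi>0\}$. It follows that $|P|,|Q|\le2$ at late times.

**Step 2: $W$ leaves the origin.** We now have $S\le|B|+C_0(1+\|W\|)$ at late times, where $C_0$ depends only on $X$ and $\epsilon$. Recall that $g_b=(B+es^{(5)})/\rho+\epsilon Su_b$.

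Suppose that $b<\rho/2$. The term $\epsilon Su_b$ is negative if $b<0$, and $|B|\le1$ otherwise. Therefore

$$g_b\le-(\tfrac12+e)/\rho+\epsilon(1+C_0)(1+\|W\|)\le-(1+\|W\|),$$

provided $\rho$ is small in terms of $X$ and $\epsilon$. If instead $b>\rho$, then $g_b\ge e/\rho\ge\frac\epsilon2(1+\|W\|)$.

Apply Lemma 6 to $\xi=\rho/2-b$ and $\xi=b-\rho$, with $I=\{\xi>0\}$ and $\sigma$ a large multiple of $1+\|W\|$. At late times $\rho/3\le b\le2\rho$, and so $e\ge e_0$.

**Step 3: the iterates settle on the two kinks.** The conditions in (7) now hold at all late times. Apply Lemma 6 to $\xi=\pm P/K$ with $I=\{s=\pm1\}$, and likewise to $Q$. We find that $P,Q\to0$ and that $s$ has no $R$ consecutive equal values at late times. The constant $1/80$ in (7) is absolute, so $R$ depends only on $\beta_1$ and $\beta_2$. After redefining finitely many terms, we may assume that $h_t\in\{2-\lambda,-\lambda\}$ for all $t$.

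At late times, $S$, $\|g^0\|$ and $\delta$ are at most $Ce$, with $C$ independent of $K$. Thus (6) gives, for $j\le d$,

$$\frac{g_p}{Ke}=s+O\Big(\frac1K\Big),\qquad \frac{g_q}{Ke}=h+O\Big(\frac1K\Big),\qquad \frac{g_j}{\nu Ke}=s-\alpha\theta_jh+O\Big(\frac1{\nu K}\Big).$$

The main terms have absolute values in $[\lambda,2]$, and $e$ is slow. For large $K$, the sequences $U_\delta(g_p)$, $U_\delta(g_q)$ and $U_\delta(g_j)$ are therefore eventually within $\nu$ of $U_0(s)$, $U_0(h)$ and $U_0(s-\alpha\theta_jh)$.

Since $P,Q\to0$, both $|p_{T+1}|$ and $|q_{T+1}|$ are at most $(\nu d\Gamma+o(1))\tau_T$. Put $\omega=3\nu d\Gamma$. By (5), for large $T$,

$$|\langle U_0(s)\rangle|\le\omega,\qquad |\langle U_0(h)\rangle|\le\omega,\qquad \Big|\frac{w_{T+1,j}}{\tau_T}+\langle U_0(s-\alpha\theta_jh)\rangle\Big|\le\omega.\tag{8}$$

**Step 4: the steep side is visited often.** Call $t$ a *spike* if $h_t=2-\lambda$, and let $f_T$ be the average of the indicator of spikes. Put $\ell=\lceil\log(4/\lambda^2)/\log(1/\beta_2)\rceil$.

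If none of the last $\ell$ times is a spike, then $E_1h\le-\lambda/2$ and $E_2(h^2)\le2\lambda^2$, so $U_0(h)\le-1/3$. At all other times $U_0(h)\le\Gamma$. Averaging and using (8) gives $-\omega\le-\frac13+2\Gamma\ell f_T+o(1)$. Since $\omega<1/12$, for large $T$ we have

$$f_T\ge\frac1{8\Gamma\ell}.\tag{9}$$

**Step 5: the original weights follow the spikes.** For $|a|\le1/4$, Taylor's theorem gives

$$U_0(s+ah)=U_0(s)+a\big[E_1h-(E_1s)\,E_2(sh)\big]+O(a^2)+o(1),$$

with an absolute constant in $O(a^2)$. By shift invariance, the bracket has average $\langle\chi h\rangle+o(1)$, where

$$\chi_t=\sum_{i\ge0}(1-\beta_2)\beta_2^i\big(1-s_t(E_1s)_{t+i}\big).$$

Every summand is nonnegative, and $\chi_t\le2$. For late $t$, some $i\le R$ has $s_{t+i}=-s_t$, and then $s_t(E_1s)_{t+i}\le2\beta_1-1$. Hence

$$\chi_t\ge\chi_0:=2(1-\beta_1)(1-\beta_2)\beta_2^R .$$

It follows that $\langle\chi h\rangle\ge\chi_0f_T-2\lambda-o(1)$. The constant $\chi_0$ does not depend on $\lambda$, while $\ell=O(\log(1/\lambda))$. We can therefore fix $\lambda$, in terms of $\beta_1$ and $\beta_2$ only, so that $\chi_0/(8\Gamma\ell)\ge4\lambda$. By (9), $\langle\chi h\rangle\ge\lambda$ for large $T$.

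Require also that $\omega\le\alpha^2$. Using (8) and the bounds on $p,q,b$, we obtain

$$W_{T+1}/\tau_T=\alpha\langle\chi h\rangle\,(\theta,0,0,0)+O(\alpha^2\sqrt d)$$

for large $T$, with an absolute constant. Taking $\alpha$ to be a small multiple of $\min(\gamma,1)\lambda/\sqrt d$ proves part 1.

**Part 2.** Let $w^\circ$ minimize $\mathcal L$. Since $\mathcal L(w^\circ)\le\mathcal L(0)=n/2$, we have $\epsilon\|w^\circ\|\le1$. Extend $w^\circ$ by the values of $p,q,b$ for which $P=Q=B=0$. These values tend to zero with $\rho$, $\nu$ and $1/K$.

The two other new residuals have absolute values summing to $1-\lambda$. The five new samples thus contribute at most $\frac12(3+5)=4$ in the limit, uniformly in $\lambda$ and $\alpha$. The contribution of the original samples tends to $\mathcal L(w^\circ)$. This proves part 2 for small $\rho$, $\nu$ and $1/K$.

**Part 3.** For $\epsilon=0$ the gradient is Lipschitz, so $\Delta g_t\to0$. Hence $m_t=g_t+o(1)$ and $\sqrt{v_t}=|g_t|+o(1)$. The squared loss changes in one step by at most

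$$-\eta_t\Big((1-o(1))\sum_j\frac{g_{t,j}^2}{|g_{t,j}|+\delta}-o(1)\Big).$$

For least squares, $\|g\|^2$ is at least a constant times the excess loss. Since $\sum\eta_t=\infty$, the excess loss tends to zero. In the affine coordinates $(w,P,Q,B)$, the loss is $\frac12\|Xw-y\|^2$ plus a function of $(P,Q,B)$. Therefore $Xw_t\to XX^\dagger y$. ∎

*Proof of Corollary 2.* Apply Theorem 1 with $\theta=(-1,0,\dots,0)$ and $\gamma=1/4$. Every original training or test sample has $y\langle x,\theta\rangle=-1$, and $\gamma\sqrt8<1$. This gives the third claim. The second follows from part 3.

For the first claim, $\mathcal L(-\theta)=\epsilon^2n/2$, so $\min\mathcal L^+\le\epsilon^2n/2+5$. A sample that is not robustly classified has $|r_i|+\epsilon\|W\|\ge1$ and contributes at least $1/2$ to this value. ∎

### A.2 Proof of Theorem 3

In this section, $c$ and $C$ denote positive constants independent of $\beta_2$ and of the run. We assume $\beta_2\ge(1+\beta_1)/2$ and write $\mathcal L^*=\min\mathcal L$. We first establish quadratic growth, then localize the iterates, and finally compare them with a polyhedral gradient flow.

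**Lemma 7.** *Under (3), the minimizer $w^*$ is unique and nonzero, and $\mathcal L(w)-\mathcal L^*\ge c\|w-w^*\|^2$ near $w^*$.*

*Proof.* The derivative of $\mathcal L$ at the origin along a unit vector $z$ is $\epsilon n-\langle X^\top y,z\rangle$. So any minimizer $w^*$ is nonzero. It lies in the rowspace of $X$, since projection preserves the residuals and reduces the norm.

Let $a(w)=(|r_i|+\epsilon\|w\|)_i$ and $a^*=a(w^*)$. Then

$$\mathcal L(w)-\mathcal L^*=\langle a^*,a(w)-a^*\rangle+\tfrac12\|a(w)-a^*\|^2.\tag{10}$$

Write $w=(1+\gamma)w^*+w_\perp$ with $w_\perp\perp w^*$. The convex function $\langle a^*,a(\cdot)\rangle$ has the same directional derivatives as $\mathcal L$ at $w^*$, so it is minimized there. It is the sum of a convex function and $\epsilon S(w^*)\|w\|$. Near $w^*$, the first term of (10) is therefore at least

$$\epsilon S(w^*)\Big(\|w\|-\frac{\langle w^*,w\rangle}{\|w^*\|}\Big)\ge c\|w_\perp\|^2 .$$

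The map $\gamma\mapsto a((1+\gamma)w^*)$ is piecewise linear. Suppose it is constant on a small interval on one side of zero. Let $s_i$ be the signs of the residuals there, and let $e^*=\epsilon\|w^*\|$. Differentiating gives $s_i\langle x_i,w^*\rangle=-e^*$. Then $0\le s_ir_i=-(1+\gamma)e^*-s_iy_i$ forces $s_i=-y_i$. Hence $Xw^*=e^*y$ and $w^*=e^*X^\dagger y$. This gives $\epsilon\|X^\dagger y\|=1$, contrary to (3).

Thus $\|a(w)-a^*\|\ge c|\gamma|-C\|w_\perp\|$ near $w^*$. Combining the two terms of (10) gives quadratic growth. Uniqueness follows by convexity. ∎

**Lemma 8.** *Fix any dataset and $\epsilon>0$, and let $F=\sqrt{\mathcal L}$. For each $a>0$, if $\beta_2$ is close enough to one, then every run satisfies $\limsup F(w_t)\le\min F+a$.*

*Proof.* The function $F$ is convex and Lipschitz, and $F(w)\ge c(1+\|w\|)$. Write $F_t=F(w_t)$. This sequence is slow, and $g_t/(2F_t)\in\partial F(w_t)$. So all entries of $|g_t|$, $|m_t|$ and $H_t$ are at most $CF_t$ at late times.

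Let $M\ge2$ be an integer to be chosen, put $N=M^2$, and assume $N^4\sqrt{1-\beta_2}\le1$. The constants $C$ below do not depend on $M$. Fix a late time $t$, put $\eta=\eta_t$, and let $k$ range over $t,\dots,t+N-1$. Set $V_t=\sum_{k,j}Y_{k,j}$. We claim that

$$\sum_k\langle g_k,w_k-x\rangle\le CF_t\eta\,(N+V_t)\qquad\text{if }\|x-w_t\|\le M\eta.\tag{11}$$

Consider one coordinate, with share $V$ of $V_t$. Up to time $t+N$ we have $|w_k-x|\le\eta(M+2\sqrt{NV})$. If $V\ge N^3$, this already bounds the contribution of the coordinate by $CF_t\eta V$.

Otherwise $|w_k-x|\le3N^2\eta$, and we use the standard regret identity

$$m_k(w_k-x)=\frac{H_k}{2\eta}\Big[(w_k-x)^2-(w_{k+1}-x)^2+(\Delta w_k)^2\Big]+o(F_t\eta).$$

Since $|\Delta H_k|\le CF_t\sqrt{1-\beta_2}$, its sum is at most

$$CF_t\eta\big(N+N^5\sqrt{1-\beta_2}+V\big)\le CF_t\eta(N+V).$$

Moreover,

$$g_k=m_k+\frac{\beta_1}{1-\beta_1}(m_k-m_{k-1}).\tag{12}$$

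By summation by parts, replacing $m_k$ with $g_k$ costs at most $CF_t\eta(M+\sqrt{NV})$. This proves (11).

Suppose that $F_t\ge\min F+a$. Let $x$ be obtained by moving a distance $M\eta$ from $w_t$ toward a minimizer. Convexity and $F\ge c(1+\|w\|)$ give $F(x)\le F_t-c_aM\eta$, with $c_a>0$ independent of $M$ and $\beta_2$. By (11) and the subgradient inequality,

$$\sum_k(F_k-F_t)\le\eta_t\big(-c_aMN+CN+CV_t\big).\tag{13}$$

The left side equals $\Delta\Psi_t$, where

$$\Psi_t=\sum_{0\le i<l<N}F_{t+i}=\binom N2F_t+O(N^3\eta_t).$$

We bound $V_t$ on average by the usual logarithmic telescoping (see Défossez et al., 2022). In one coordinate, let $\ell_t=\log\big(CF_t^2/(v_t+\delta^2)\big)$, with $C$ large enough that $\ell_t\ge0$ at late times. Then $\ell_t\le C\log(2+F_t)$, and

$$(1-\beta_2)Z_t\le\log\frac{v_t+\delta^2}{\beta_2(v_{t-1}+\delta^2)}\le2(1-\beta_2)+\ell_{t-1}-\ell_t+o(1).$$

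Sum this against the nonincreasing weights $\eta_t$ and use (4). For late $t_0<t_1$,

$$\sum_{t_0\le t<t_1}\eta_tV_t\le CN\sum_{t_0\le t<t_1}\eta_t+C_{N,\beta_2}\,\eta_{t_0}\log(2+F_{t_0}).$$

Now fix $M$ large in terms of $c_a$ and $C$, and sum (13). If $F_t\ge\min F+a$ throughout $[t_0,t_1)$, then

$$\binom N2(F_{t_1}-F_{t_0})\le-\sum_{t_0\le t<t_1}\eta_t+C_{N,\beta_2}\,\eta_{t_0}\log(2+F_{t_0}).$$

Every such stretch therefore ends. Each later stretch begins at a value at most $\min F+a+o(1)$, and by the same inequality it rises by at most $o(1)$. ∎

We will use the following result.

**Theorem 9** (Sharifnassab et al., 2018, Theorem 1). *Let $\Pi$ be a maximum of finitely many affine functions on $\mathbb R^d$. There is $C_\Pi$ such that the following holds for every $b\in\mathbb R^d$. Suppose that $\dot x\in-\partial\Pi(x)+b$ and*

$$\tilde x(s)=x(0)+\int_0^s\zeta+\mathcal U(s),\qquad \zeta(s)\in-\partial\Pi(\tilde x(s))+b,$$

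*where $\mathcal U$ is right-continuous and $\mathcal U(0)=0$. Then $\|\tilde x(s)-x(s)\|\le C_\Pi\sup_{s'\le s}\|\mathcal U(s')\|$.*

*Proof of Theorem 3.* Fix a closed ball about $w^*$ that excludes the origin and on which Lemma 7 holds. By Lemma 8, for $\beta_2$ close to one the late iterates lie in the concentric ball of half the radius. The entries of $|g_t|$, $|m_t|$ and $H_t$ are then at most a constant $G$ at late times. We regard $H_t$ as a diagonal matrix.

**A polyhedral model.** Let $\Pi(w)=\|Xw-y\|_1$. On the ball,

$$\partial\mathcal L(w)=\epsilon\|w\|\,\partial\Pi(w)+b(w),\qquad b(w)=X^\top(Xw-y)+\epsilon Su,$$

and $b$ is Lipschitz. Fix a late time $t$, put $\eta=\eta_t$, and define

$$f(w)=\epsilon\|w_t\|\,\Pi(w)+\langle b(w_t),w\rangle .$$

We will consider a bounded number of steps after $t$, with the bound depending on $\beta_2$. All points involved are then within $O(\eta)$ of $w_t$. At these points $\mathcal L-f$ is constant up to $o(\eta)$, and the two subdifferentials are within Hausdorff distance $o(1)$.

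**Windows with a nearly constant metric.** For a positive diagonal matrix $A$, write $\|x\|_A^2=x^\top Ax$. After a linear change of variables and a rescaling of time, Theorem 9 applies to the flow $\dot x\in-A^{-1}\partial f(x)$. Its constant $C_A\ge1$ depends only on $A$ and $\Pi$.

Let $c_0>0$ be small, to be fixed below. Constants $C$ will not depend on $c_0$. Primed constants may depend on $c_0$, but not on $\beta_2$. Cover the compact set of diagonal matrices with entries in $[\delta,G]$ by finitely many balls, each with a center $A$ in this set and radius $c_0/C_A$. Let $C_*$ be the largest $C_A$ among the centers.

Divide the times after $t$ into windows of length $N=\lfloor\tau/(1-\beta_2)\rfloor$. An entry of $H$ falls by at most $(1-\beta_2)G$ per step, and its net rise over a window is at most $\sqrt\tau\,G$. Its total variation in a window is thus at most $(2\tau+\sqrt\tau)G$. Fix $\tau$ so that the total variation of $H$ in a window is at most $c_0/C_*$. Take $\beta_2$ close enough to one that $N\ge\tau/(2(1-\beta_2))$, and put $\Lambda=N\eta$.

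Consider a window starting at $k_0$, and a center $A$ whose ball contains $H_{k_0}$. Let $x(s)$ be the corresponding flow from $w_{k_0}$, and let $\tilde x(s)=w_{k_0+\lfloor s/\eta\rfloor}$. During step $k$, take $\zeta=-A^{-1}\tilde g_k$, where $\tilde g_k\in\partial f(w_k)$ and $\tilde g_k=g_k+o(1)$. By (12), for $s\le\Lambda$,

$$\mathcal U(s)=A^{-1}\sum_{k_0\le k<k_0+\lfloor s/\eta\rfloor}(A-H_k)\Delta w_k+O(\eta).$$

For late $t$, the constant in $O(\eta)$ is independent of $\beta_2$. Summation by parts gives

$$\|\mathcal U(s)\|\le C\frac{c_0}{C_A}\max_{s'\le\Lambda}\|\tilde x(s')-x(0)\|+C\eta .$$

Let $D=\max_{s\le\Lambda}\|\tilde x(s)-x(s)\|$. Apply Theorem 9 and, for small $c_0$, absorb the term $Cc_0D$. This gives

$$D\le Cc_0\max_{s\le\Lambda}\|x(s)-x(0)\|+C'\eta.\tag{14}$$

**Progress in one window.** As in Davis and Drusvyatskiy (2019), we measure progress by a Moreau envelope,

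$$\Phi_A(x)=\min_z\Big(f(z)+\frac{\|x-z\|_A^2}{2\Lambda}\Big).$$

Let $J$ attain the minimum at $x(0)$, and put $a=\|x(0)-J\|_A$. Then $A(x(0)-J)/\Lambda\in\partial f(J)$. Along the flow, $f$ is nonincreasing and $\frac{d}{ds}\frac12\|x(s)-J\|_A^2\le f(J)-f(x(s))$. Therefore, for $s\le\Lambda$,

$$\|x(s)-J\|_A^2\le a^2+2s\big(f(J)-f(x(s))\big)\le a^2+2a\|x(s)-J\|_A.\tag{15}$$

Thus $\|x(s)-J\|_A\le3a$, and (14) gives $D\le Cc_0a+C'\eta$.

Put $a_1=\|x(\Lambda)-J\|_A$. The first inequality in (15) and the definition of $J$ give

$$f(x(\Lambda))\le\Phi_A(x(0))-\frac{a_1^2}{2\Lambda},\qquad f(J)+\frac{a_1^2}{2\Lambda}=\Phi_A(x(0))-\frac{a^2-a_1^2}{2\Lambda}.$$

So some $z\in\{x(\Lambda),J\}$ satisfies

$$f(z)+\frac{\|x(\Lambda)-z\|_A^2}{2\Lambda}\le\Phi_A(x(0))-\frac{a^2}{4\Lambda}.$$

The center $A_1$ for the next window has $\|A_1-A\|\le3c_0$. We now fix $c_0$ small enough that

$$\|w_{k_0+N}-z\|_{A_1}^2\le(1+Cc_0)\big(\|x(\Lambda)-z\|_A+CD\big)^2\le\|x(\Lambda)-z\|_A^2+\frac{a^2}4+C''\eta^2 .$$

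Using $z$ as a candidate in the next envelope yields

$$\Phi_{A_1}(w_{k_0+N})\le\Phi_A(w_{k_0})-\frac{a^2/4-C''\eta^2}{2\Lambda}.\tag{16}$$

**Conclusion.** Suppose that $\mathcal L(w_t)-\mathcal L^*\ge B^2(1-\beta_2)^2$, for a constant $B$ to be chosen. Since $f$ is Lipschitz, $J$ is within $O(\eta)$ of $w_t$. So $\mathcal L$ has a subgradient at $J$ of norm at most $Ca/\Lambda+o(1)$. By convexity and Lemma 7, every such subgradient has norm at least $c\sqrt{\mathcal L(J)-\mathcal L^*}$. Hence, for late $t$,

$$a\ge c\Lambda B(1-\beta_2)\ge c'B\eta .$$

Fix $B$ so that $(c'B)^2/4\ge C''+2$. By (16), each window lowers the envelope by at least $\eta/N$. Also $0\le f-\Phi_A\le CN\eta$. After $\lceil(CN+2)N\rceil$ windows, $f$ has fallen by at least $2\eta$, and so $\mathcal L$ has fallen by at least $\eta$.

Thus there is a fixed $T$ such that $\mathcal L(w_{t+T})\le\mathcal L(w_t)-\eta_t$ at every late $t$ with excess loss at least $B^2(1-\beta_2)^2$. The loss changes by $o(1)$ over any $T$ steps, and $\sum_k\eta_{t+kT}=\infty$. Therefore

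$$\limsup_{t\to\infty}\mathcal L(w_t)-\mathcal L^*\le B^2(1-\beta_2)^2 .$$

Lemma 7 completes the proof. ∎

### A.3 Proof of Theorem 4

The key fact is that Adam cannot be at rest, on average, on two different multiples of the same asymmetric two-valued gradient sequence.

**Lemma 10.** *Fix $\beta_1$, $\delta>0$, $0<|\mu|\le\frac12$ and $0<a<b$. There is $c>0$ such that, for every $\beta_2\in(\beta_1,1)$, every admissible schedule and every sequence $s_t\in\{\pm1\}$, the sequence $z=s+\mu$ satisfies*

$$\liminf_{T\to\infty}\big(|\langle U_\delta(az)\rangle|+|\langle U_\delta(bz)\rangle|\big)\ge c(1-\beta_2).$$

*Proof.* Since $U_\delta$ is odd, we may assume $\mu>0$. Put $m=E_1z$ and $x=E_2z$. On the interval $[\mu-1,\mu+1]$, define

$$u(x)=\sqrt{1-\mu^2+2\mu x},\qquad \varphi_D(x)=\frac{D+u(0)}{D+u(x)},\qquad \psi=\varphi_{\delta/a}-\varphi_{\delta/b}.$$

Because $z^2=1-\mu^2+2\mu z$, we have $\sqrt{E_2(z^2)}=u(x)+o(1)$. Hence

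$$m\,\psi(x)=\big(\tfrac\delta a+u(0)\big)U_\delta(az)-\big(\tfrac\delta b+u(0)\big)U_\delta(bz)+o(1).\tag{17}$$

It suffices to bound the average of the left side from below.

Clearly $\psi(0)=0$. Since $u(x)\le\frac32<2u(0)$,

$$\partial_D\partial_x\varphi_D(x)=u'(x)\,\frac{D+2u(0)-u(x)}{(D+u(x))^3}>0 .$$

So $\psi'\ge c_1>0$ on the interval, with $c_1$ independent of $\beta_2$.

Let $\xi=E_2m=E_1x$, and put $d_t=\xi_t-\xi_{t-1}$. The two recursions for $\xi$ give

$$m_t=\xi_{t-1}+\frac{d_t}{1-\beta_2},\qquad x_t=\xi_{t-1}+\frac{d_t}{1-\beta_1}.$$

Thus $m_t-x_t=kd_t$ for a constant $0<k\le1/(1-\beta_2)$, and $d_t(x_t-\xi_t)\ge0$. If $\Psi$ is an antiderivative of $\psi$, then

$$d_t\psi(x_t)\ge d_t\psi(\xi_t)\ge\Psi(\xi_t)-\Psi(\xi_{t-1})+\tfrac12c_1d_t^2 .$$

The differences of $\Psi$ have average $o(1)$. Writing $m\psi(x)=x\psi(x)+kd\,\psi(x)$, we obtain

$$\langle m\psi(x)\rangle\ge c_1\langle x^2\rangle+\frac{c_1}{2k}\langle(m-x)^2\rangle-o(1)\ge\frac{c_1(1-\beta_2)}4\langle m^2\rangle-o(1).$$

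Finally, $|m_t|+|m_{t-1}|\ge(1-\beta_1)|z_t|\ge(1-\beta_1)/2$. So $\langle m^2\rangle\ge(1-\beta_1)^2/16-o(1)$, and (17) gives the claim. ∎

*Proof of Theorem 4.* Put $w^*=X^\dagger y$ and $e^*=\epsilon\|w^*\|$. Then $e^*=\langle y,\mu\rangle/n<1$. Also $n=\langle X^\top y,w^*\rangle\le\|X^\top y\|\|w^*\|$. These two facts give (3). By (1), for $\|w-w^*\|\le\|w^*\|/2$,

$$g=e^*X^\top(s+\mu)+O(\|w-w^*\|).\tag{18}$$

At $w^*$ every sign vector $s$ is allowed, and $-\mu$ lies in their convex hull. So $w^*$ is indeed the minimizer.

Let $D=\limsup\|w_t-w^*\|$. We may assume $D<\|w^*\|/2$, since otherwise there is nothing to prove. The iterates are bounded, so (5) gives $\langle U_\delta(g_j)\rangle\to0$ for every $j$. For each of the two private features of sample $i$, (18) gives

$$g_{t,j}=e^*X_{ij}(s_{t,i}+\mu_i)+O(D)+o(1).$$

On sequences bounded by $G$, the map $U_\delta$ is Lipschitz in the supremum norm with constant $1/\delta+G/\delta^2$, independently of $\beta_2$. Changing finitely many terms alters its output by $o(1)$. Hence both averages in Lemma 10, with $a$ and $b$ the two values of $e^*|X_{ij}|$, are at most $CD+o(1)$ in absolute value. The lemma gives $c(1-\beta_2)\le2CD$. ∎

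*Proof of Corollary 5.* Here $e^*=\gamma$. Since $XX^\top/d\to I$ in probability, we have $\mu\to\gamma y$ in probability. Fix $\zeta\in(0,\frac14)$. With probability tending to one, $\|\mu-\gamma y\|_\infty\le\zeta$, and $X$ has columns within distance $\zeta$ of $(1,0,\dots,0)^\top$ and $(2,0,\dots,0)^\top$.

On this event the minimizer is $X^\dagger y$. Suppose a run converges to it. By (18), its late gradients in these two coordinates are within $O(\zeta)$ of $\gamma(s_{t,1}+\gamma y_1)$ and $2\gamma(s_{t,1}+\gamma y_1)$, with a constant independent of $d$. As above, (5) and Lemma 10 give $c(1-\beta_2)\le C\zeta$. This is false for small enough $\zeta$. ∎
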